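# Subspace Tracking from Incomplete Data without a Data Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This work considers subspace tracking with missing data (ST-miss) for an arbitrary bounded data stream. Each entry of each $n$-dimensional frame is revealed with probability $p$. We give a polynomial-time algorithm that competes with every moving incoherent $r$-dimensional subspace chosen in hindsight. If the frames lie at root-mean-square distance $\sigma$ from a subspace that turns by $\delta$ per frame on average, the long-run mean imputation error is $O(\sigma)+\tilde O(r\delta/p)$. The algorithm uses $\tilde O(r)$ entries per frame. It needs no initial estimate, no knowledge of $\sigma$ or $\delta$, and no independence, excitation or condition number assumption. We then add Gaussian measurement noise and determine the minimax error up to logarithmic factors. In particular, the largest speed at which a subspace can be tracked is $p/r$, up to such factors.

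## 1 Introduction

In ST-miss, incomplete vectors arrive one at a time. They lie near a low-dimensional subspace that changes slowly, and the task is to follow the subspace and fill in the missing entries. The problem arises in video analysis, network monitoring and recommendation [6]. Its most basic question is how fast the subspace may move, and what error the motion causes, when most entries are missing.

Narayanamurthy, Vaswani and Ramamoorthy [1] removed the customary assumption that the subspace is piecewise constant by defining the subspaces from the data after the fact. Their guarantee nevertheless rests on a statistical model. The subspace coefficients must be independent with a common covariance, the modeling errors must be independent, and almost every entry must be observed. Real streams are strongly correlated, and a direction may go unused for a long time and then return.

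We show that no model for the data is needed. For every stream, and every incoherent subspace path fitted to it afterwards, one algorithm achieves
$$\text{mean error}\ \lesssim\ \text{distance of the data from the path}\ +\ \tilde O(r/p)\cdot\text{speed of the path}.$$
Up to logarithmic factors, no estimator does better in the worst case, even one that sees all future observations.

**Related Work.** The guarantees of [2, 3] assume piecewise constant subspaces and random coefficients. GROUSE [4] and PETRELS [5] track well in practice, but their standard analyses use statistical data models; see the survey [6]. The analysis in [7] leaves the noisy time-varying case open.

Continuous motion has mostly been analyzed with complete data. Bienstock et al. [8] prove a cube-root law for independent samples from a drifting spiked model. Their upper and lower bounds match when noise dominates. Sasfi et al. [9] allow deterministic data, but require a good initial estimate and excitation of all directions in every window. Saad-Falcon et al. [10] track one eigenvector of Gaussian data from measurements that the algorithm chooses.

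Online PCA [11, 12] treats arbitrary, fully observed streams, and [13, 14] allow a changing comparator. Versions with missing entries [15, 16] compete with a fixed subspace, with an additive error that decays as the inverse square root of the stream length. All of these concern squared loss. This matters, because a squared-loss bound linear in the speed gives an error of order $\sqrt\delta$, whereas the correct order is $\delta$.

Several of our tools are borrowed. Matrix updates with the von Neumann divergence appear in [11], and with the LogDet divergence in [17]. Sampling the current residual, so that the sampling noise shrinks with the error, is familiar from matrix completion [18, 19]. Forgetting at a rate driven by the prediction error goes back to [20]. We also use the median trick [21], Lepski's rule [22] and Gaussian cloning [23].

**Contributions.** This work has two main results.

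First, we give what is, to our knowledge, the first near-optimal ST-miss guarantee for arbitrary streams under passive sampling (Theorem 3.2). It holds on every time interval, covers gradual and abrupt change together, and requires no tuning to the speed or the modeling error. The key new step is Lemma 3.5. It shows that a combination of the two divergences makes progress of order $p$ on every badly imputed frame, at any accuracy level and from any starting point. This is so even when the error is concentrated on a few entries that are probably unobserved.

Second, we determine the minimax error under motion, modeling error and Gaussian noise together, up to logarithmic factors (Theorems 4.1 and 4.2).

We do not treat the sparse outliers or the over-air communication that [1] also studies.

**Paper organization.** Sec. 2 formulates the problem. Sec. 3 gives the algorithm and the main result. Sec. 4 adds measurement noise and states the lower bound, and Sec. 5 concludes. The appendices prove the key lemmas and the lower bound.

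## 2 Notation and Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The vector $z_{\mathcal S}$ agrees with $z$ on the set $\mathcal S$ and is zero elsewhere.

A *basis matrix* $P\in\mathbb R^{n\times r}$ has orthonormal columns, and $\Pi=PP^\top$ is its projector. It is *$\mu$-incoherent* if $\Pi_{ii}\le\mu r/n$ for all $i$. We set $\operatorname{dist}(P,P')=\|\Pi-\Pi'\|$, the sine of the largest principal angle.

The stream has length $d\ge2$, and $L=\log(2nd)$. The letters $C,c$ denote positive absolute constants that may change between uses, and $\tilde O$ hides powers of $L$.

### 2.2 ST-miss for an arbitrary stream

Let $x_1,\dots,x_d\in\mathbb R^n$ be any fixed vectors with $\|x_t\|\le1$. At time $t$, each entry of $x_t$ is revealed independently with probability $p$. The tracker then outputs an estimate $\hat x_t$. It knows $r$, $\mu$, $p$ and $d$.

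A *path* on a time interval $\mathcal I$ is any sequence $(P_t)_{t\in\mathcal I}$ of $\mu$-incoherent $n\times r$ basis matrices. It may depend on the entire stream. With $v_t=(I-\Pi_t)x_t$, its *modeling error* $\sigma$ and *length* $\Gamma$ are given by
$$\sigma^2=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\|v_t\|^2,\qquad \Gamma=\sum_{t,\,t+1\in\mathcal I}\operatorname{dist}(P_t,P_{t+1}).$$

### 2.3 ST-miss with measurement noise

In Sec. 4, each revealed entry also carries independent $\mathcal N(0,s^2/n)$ noise. The target is still $x_t$. The noise energy $s^2$ of a full frame may be much larger than the signal energy.

## 3 ST-miss for Arbitrary Streams

### 3.1 Proposed Algorithm

We build a tracker for one target accuracy $\varepsilon\in[1/(2d),1/2]$, and then combine trackers for different accuracies.

Put $\beta=\varepsilon^2r/n$ and $\nu=2\mu r/n$. In place of a projector, the tracker keeps a matrix in the convex set
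$$\mathcal K=\{W:\ \beta I\preceq W\preceq I,\ \ W_{ii}\le\nu\ \text{for all } i,\ \ \operatorname{tr}W\le(1+\varepsilon^2)r\}.$$
Let $\Psi(W)=I-(1-\varepsilon^2)W$, so that $\varepsilon^2I\preceq\Psi(W)\preceq I$. For $\Psi=\Psi(W)$ and $\Psi'=\Psi(W')$, define
$$D_1(W'\|W)=\operatorname{tr}(W'\log W'-W'\log W-W'+W),$$
$$D_2(W'\|W)=\operatorname{tr}(\Psi^{-1}\Psi')-\log\det(\Psi^{-1}\Psi')-n.$$
Both are nonnegative. Their sum $D=D_1+D_2$ is the Bregman divergence of
$$\mathcal R(W)=\operatorname{tr}(W\log W-W)-\log\det\Psi(W).$$
The term $D_1$ keeps $W$ from absorbing sampling noise. The term $D_2$ lets weak directions be learned as quickly as strong ones.

**Sample splitting.** Let $\rho=p/4$ and $J=\lceil40L\rceil$. From each frame we extract mutually independent Bernoulli index sets: $\mathcal S_1,\dots,\mathcal S_J$ of rate $\rho/J$, and $\mathcal S_{\rm step},\mathcal S_{\rm upd},\mathcal S_{\rm test}$ of rate $\rho$.

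This is possible because their union has some rate $p'\le p$. Keep each revealed entry with probability $p'/p$. Then draw its memberships from the product law, conditioned on at least one membership.

Below, $y$ denotes the values read on these sets. In this section $y=x_t$ and $\omega=1$. Smaller $\omega$ is used in Sec. 4.

> **Algorithm 1: Track$(\varepsilon,\omega)$.** Set $\eta=10^{-6}$, $B=4r\log(n/\varepsilon^2)$ and $W=\beta I$. For each frame:
>
> 1. **Fit.** For $j\le J$, let $z_j=W^{1/2}c_j$, where $c_j$ minimizes
> $$(J/\rho)\,\|(y-W^{1/2}c)_{\mathcal S_j}\|^2+c^\top(I-W)c.$$
> Among balls centered at some $z_j$ and containing more than half of $z_1,\dots,z_J$, take a smallest one. Output its center $\hat x$.
> 2. **Step size.** Set $u=\hat x^\top\Psi(W)\hat x$, $\ u_+=u\,\mathbf 1\{u>8\varepsilon^2\}$, and
> $$h=\varepsilon^2+u+(\omega/\rho)\|(y-\hat x)_{\mathcal S_{\rm step}}\|^2,\qquad \theta=\eta\rho\omega/h.$$
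> 3. **Update.** Set $\tilde x=\hat x+(y-\hat x)_{\mathcal S_{\rm upd}}/\rho$ and
> $$W'=\arg\max_{X\in\mathcal K}\ \theta\,\tilde x^\top X\tilde x-D(X\|W).$$
> 4. **Restart.** Set
> $$\chi=\rho u_+/h+\sum_{i\in\mathcal S_{\rm test}}\min\{1,(y_i-\hat x_i)^2/h\}.$$
> With probability $\eta^2\min\{1,\chi\}/B$, set $W\leftarrow\beta I$. Otherwise set $W\leftarrow W'$.

When $W$ is a projector, each fit in Step 1 is ordinary least squares. The number $u$ measures how unfamiliar the frame is to the tracker.

> **Algorithm 2: Multiscale tracker.** Let $\varepsilon_k=2^{-k}$ and $K=\lceil\log_2d\rceil$. Run Track$(\varepsilon_k,1)$ for $k=1,\dots,K$. At time $t$, call the outputs $\hat x^{(k)}$, and put $\hat x^{(0)}=0$. Return $\hat x_t=\hat x^{(k)}$ for the largest $k\in\{0,\dots,K\}$ such that
> $$\|\hat x^{(j)}-\hat x^{(j-1)}\|\le3\varepsilon_j\quad\text{for all }1\le j\le k.\tag{1}$$

### 3.2 Assumptions and Main Result

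**Assumption 3.1 (Sampling rate).** $np\ge C\mu rL^2$ for a sufficiently large absolute constant $C$.

**Theorem 3.2 (ST-miss for arbitrary streams).** *Under Assumption 3.1, for every stream, every interval $\mathcal I$ and every path on $\mathcal I$, Algorithm 2 satisfies*
$$\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\mathbb E\|\hat x_t-x_t\|\ \le\ C\sigma+C\,\frac{rL}{p}\cdot\frac{1+L\Gamma}{|\mathcal I|}.\tag{2}$$
*Moreover, for each $k\le K$,*
$$\mathbb E\,\#\{t\in\mathcal I:\|\hat x_t-x_t\|>4\varepsilon_k\}\ \le\ C\frac{|\mathcal I|\sigma^2}{\varepsilon_k^2}+C\frac{rL}p\Big(L+\frac\Gamma{\varepsilon_k}\Big).\tag{3}$$

The proof is in Sec. 3.5.

### 3.3 Discussion

**Gradual and abrupt change.** If the path moves by $\delta$ per frame on average, (2) gives a long-run error of $C\sigma+CL^2r\delta/p$.

Suppose instead that the frames in $\mathcal I$ lie in one incoherent subspace. By (3), only $O(rL^2/p)$ of them have error above $4/d$ in expectation, whatever happened before $\mathcal I$. One may run the algorithm with $d$ larger than the true length, so higher accuracy costs only logarithmic factors.

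**Comparison with [1].** In the table, $f$ is the condition number of the coefficient covariance.

| | Centralized ST-miss in [1] | Theorem 3.2 |
|---|---|---|
| Coefficients | independent, common covariance | arbitrary |
| Modeling error | independent over time, small | arbitrary |
| Motion | at most $0.1$ per $Cf^2r\log n$ frames | arbitrary |
| Missing entries | any pattern; a fraction $c/(\mu r)$ per frame and $c/f^2$ per row | random; all but $C\mu rL^2$ per frame |
| Conclusion | largest principal angle, with high probability | time-averaged imputation error, in expectation |

Arbitrary patterns cannot be combined with arbitrary data. Suppose that one coordinate is hidden in exactly those rare frames that use a certain direction. That entry of the direction is then never learned, although very few entries are missing.

Averaging over time is also unavoidable. A direction can turn while it is unused, and the first frame that uses it again cannot be imputed accurately.

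**Computation.** Step 3 is a convex program over $n\times n$ matrices. On $\mathcal K$, the function $\mathcal R$ is $1$-strongly convex, and its first two derivatives are bounded by a polynomial in $nd$. The ellipsoid method therefore finds, in polynomial time, a feasible point within $(nd)^{-C}$ of $W'$. Using this point changes the potential below by at most $1/d$ per frame, which affects only constants.

### 3.4 Guarantee for subspace recovery

The subspace itself is identifiable only if the data use all its directions. When they do, the same trackers recover it.

**Corollary 3.3.** *Let Assumption 3.1 hold. Fix a path, and let the stream be random and independent of the sampling. Suppose that, for some $\kappa>0$ and a known $f\ge1$, the coefficients $a_t=P_t^\top x_t$ satisfy*
$$\Pr\big(a_t^\top Ma_t\ge\operatorname{tr}M/(fr)\ \big|\ x_1,\dots,x_{t-1}\big)\ge\kappa\quad\text{for all }M\succeq0.$$
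*Then the trackers yield rank-$r$ projectors $\hat\Pi_t$ for which the average of $\mathbb E\|\hat\Pi_t-\Pi_t\|_F/\sqrt r$ over $\mathcal I$ is at most $C\sqrt f/\kappa$ times the right side of (2), with $\sigma^2$ replaced by its expectation.*

By the Paley–Zygmund inequality, the condition holds for independent frames if $\mathbb Ea_ta_t^\top\succeq 2I/(fr)$ and the one-dimensional marginals of $a_t$ have comparable $L^4$ and $L^2$ norms.

### 3.5 Proof of Theorem 3.2 and Corollary 3.3

Fix one tracker, with accuracy $\varepsilon$. For a $\mu$-incoherent $P$, define the comparator and the potential
$$U=\beta I+(1-\beta)\Pi\in\mathcal K,\qquad V(P,W)=B+D(U\|W).$$
For a frame $x$, put
$$e=x-\hat x,\qquad \lambda=(\|e\|^2+u_+)/h.$$
Call the frame a *mistake* if $\|e\|>\varepsilon$ or $u>8\varepsilon^2$.

The next two lemmas are proved in Appendix A. The second allows noise, so that Sec. 4 can reuse it.

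**Lemma 3.4 (Effect of motion).** *For $W\in\mathcal K$ and $\mu$-incoherent $P,P'$, we have $B\le V(P,W)\le C(nd)^3$, $\ V(P,\beta I)\le2B$, and*
$$\sqrt{V(P',W)}\le\sqrt{V(P,W)}+\sqrt B\,\operatorname{dist}(P,P')/\varepsilon.$$

**Lemma 3.5 (Progress in one frame).** *Let Assumption 3.1 hold. Fix $W\in\mathcal K$, a frame with $\|x\|\le1$, a $\mu$-incoherent $P$, and $\omega\in(0,1]$. Suppose that each index set reads $x+g$, with its own independent $g\sim\mathcal N(0,\tau^2I/n)$, where $0\le\omega\tau^2\le\varepsilon^2$. Put*
$$v=(I-\Pi)x,\qquad \zeta^2=\tau^2\big(\omega+rL/(np)\big).$$
*There is an event $\mathcal E$, determined by Steps 1–2, with $\Pr(\mathcal E^c)\le(nd)^{-10}$ and the following properties.*

*(a) On $\mathcal E$,*
$$\mathbb E\big[V(P,W')-V(P,W)\mid\text{Steps 1–2}\big]\le\eta\rho\omega\Big(\frac{\|v\|^2+C\zeta^2}{\varepsilon^2}-\frac\lambda{400}\Big).$$

*(b) $\Pr(\text{mistake})\le34\,\mathbb E[\min\{1,\lambda\}\mathbf 1_{\mathcal E}]+(nd)^{-10}$.*

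Motion that the tracker does not see can make $V$ grow quadratically in $\Gamma/\varepsilon$. The restarts reduce its cost to a linear one.

**Lemma 3.6 (Mistake bound).** *Without noise, the expected number of mistakes of Track$(\varepsilon,1)$ on $\mathcal I$ is at most*
$$C|\mathcal I|\sigma^2/\varepsilon^2+C(rL/p)(1+\Gamma/\varepsilon).$$

*Proof.* For $V\ge B$, let $\Phi(V)=\min\{\sqrt{V/B},3\}$. This function is concave and nondecreasing, with values in $[1,3]$. Its right derivative $\Phi'$ is at most $1/(2B)$, and is at least $1/(4B)$ when $V\le4B$.

Consider frame $t$. Condition on the past and on Steps 1–2, and suppose that $\mathcal E$ holds. Let $V$, $V'$ and $V^+$ be the potentials relative to $P_t$ before Step 3, after Step 3 and after Step 4. Let $R$ indicate a restart. It is conditionally independent of $V'$.

The variable $\chi$ is a sum of independent terms $\chi_i\in[0,1]$, and $\rho\min\{1,\lambda\}\le\mathbb E\chi\le\rho\lambda$. Since $\min\{1,\chi\}\ge1-\prod_i(1-\chi_i)$, we have $\mathbb E\min\{1,\chi\}\ge1-\exp(-\mathbb E\chi)$. Therefore
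$$\frac{\eta^2\rho\min\{1,\lambda\}}{2B}\le\mathbb ER\le\frac{\eta^2\rho\lambda}B.\tag{4}$$
After a restart, $\Phi\le\sqrt2$ by Lemma 3.4. There are two cases.

*Case $V\le4B$.* Here $\Phi(V^+)\le\Phi(V')+R/2$. Concavity, Lemma 3.5(a) and the upper bound in (4) give
$$\mathbb E\Phi(V^+)-\Phi(V)\le\frac\rho B\Big(\frac{\|v_t\|^2}{\varepsilon^2}-\frac{\eta\lambda}{1600}+\frac{\eta^2\lambda}2\Big).$$

*Case $V>4B$.* Here a restart lowers $\Phi$ by at least $1/2$, so
$$\Phi(V^+)-\Phi(V)\le(1-R)\,\Phi'(V)(V'-V)-R/2.$$
We take expectations using the independence of $R$ and $V'$, Lemma 3.5(a) and the lower bound in (4).

In both cases,
$$\mathbb E\Phi(V^+)-\Phi(V)\le\frac\rho B\Big(\frac{\|v_t\|^2}{\varepsilon^2}-\frac{\eta^2}4\min\{1,\lambda\}\Big).$$
Off $\mathcal E$, the increase of $\Phi$ is at most $2$. Replacing $P_t$ by $P_{t+1}$ increases $\Phi$ by at most $\operatorname{dist}(P_t,P_{t+1})/\varepsilon$, by Lemma 3.4. Summing over $\mathcal I$ and using $1\le\Phi\le3$ gives
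$$\frac{\eta^2\rho}{4B}\sum_{t\in\mathcal I}\mathbb E[\min\{1,\lambda_t\}\mathbf 1_{\mathcal E_t}]\le\frac{\rho|\mathcal I|\sigma^2}{B\varepsilon^2}+\frac\Gamma\varepsilon+3.$$
Now apply Lemma 3.5(b) and $B\le CrL$. ∎

**Lemma 3.7 (Combining accuracies).** *For $t\in\mathcal I$, let $\hat x_t^{(0)},\dots,\hat x_t^{(K)}$ estimate a point $x_t$ of a normed space, with $\|\hat x_t^{(0)}-x_t\|\le1$. Suppose that, for $1\le k\le K$,*
$$\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\Pr\big(\|\hat x^{(k)}_t-x_t\|>\varepsilon_k\big)\le\frac{\bar\sigma^2}{\varepsilon_k^2}+b_0+\frac{b_1}{\varepsilon_k}.$$
*Then the estimate selected by (1) has average expected error at most $C(\bar\sigma+\varepsilon_K+b_0+Kb_1)$.*

*Proof.* Call level $j$ *accurate* if its error is at most $\varepsilon_j$. If levels $0,\dots,k$ are accurate, then (1) holds up to $k$, so the selected level is at least $k$. The selected estimate then has error at most
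$$\varepsilon_k+3\sum_{j>k}\varepsilon_j\le4\varepsilon_k.\tag{5}$$
Applying (5) just below the first inaccurate level shows that, for every $k\le K$,
$$\|\hat x_t-x_t\|\le4\varepsilon_k+8\sum_{j=1}^k\varepsilon_j\mathbf 1\{\text{level }j\text{ is inaccurate}\}.$$
Take the largest $k\le K$ with $\varepsilon_k\ge\bar\sigma$, or $k=0$ if there is none. Then $\varepsilon_k\le2\bar\sigma+\varepsilon_K$ and $\sum_{j=1}^k\bar\sigma^2/\varepsilon_j\le2\bar\sigma$. Averaging gives the claim. ∎

*Proof of Theorem 3.2.* By Lemma 3.6, we may apply Lemma 3.7 with $\bar\sigma=C\sigma$, $b_0=CrL/(p|\mathcal I|)$ and $b_1=b_0\Gamma$. Since $\varepsilon_K\le1/d\le b_0$ and $K\le CL$, this gives (2).

By (5), an error above $4\varepsilon_k$ requires a mistake at some level $j\le k$. Summing Lemma 3.6 over these levels gives (3). ∎

*Proof of Corollary 3.3.* Fix a level with accuracy $\varepsilon$, and let $W$ be its matrix just before frame $t$. If the frame is not a mistake, then
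$$x_t^\top(I-W)x_t\le x_t^\top\Psi(W)x_t\le2u+2\|e\|^2\le18\varepsilon^2.$$
If also $\|v_t\|\le\varepsilon$, then $a_t^\top Ma_t\le38\varepsilon^2$ for $M=P_t^\top(I-W)P_t$. Given the earlier frames, $M$ is independent of $a_t$. Hence
$$\kappa\Pr(\operatorname{tr}M>38fr\varepsilon^2)\le\Pr(\text{mistake})+\mathbb E\|v_t\|^2/\varepsilon^2.$$
When $\operatorname{tr}M\le38fr\varepsilon^2$, the inequality $W^2\preceq W$ gives
$$\|W-\Pi_t\|_F^2\le(\operatorname{tr}W-r)+2\operatorname{tr}M\le77fr\varepsilon^2.$$
A rank-$r$ projector nearest to $W$ is then within $18\sqrt{fr}\,\varepsilon$ of $\Pi_t$ in Frobenius norm.

Combine these projectors by rule (1) in the norm $\|\cdot\|_F/(18\sqrt{fr})$, with any rank-$r$ projector at level $0$. Lemma 3.6, averaged over the stream, and Lemma 3.7 finish the proof. ∎

## 4 ST-miss with Measurement Noise

Measurement noise could be counted as modeling error, at the price of an error floor of order $s$. A smaller step size averages it out. In this section the tracker knows $s$ and a speed bound $\delta\ge1/d$.

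### 4.1 Algorithm

We make three changes to Algorithm 2.

1. Give each of the $J+2$ index sets of Steps 1–3 its own copy of the data. For a revealed value $y$, draw $w_1,\dots,w_{J+2}$ independently from $\mathcal N(0,s^2/n)$, with average $\bar w$. Copy $j$ is $y+\sqrt{J+2}\,(w_j-\bar w)$. The noises in the copies are jointly Gaussian and uncorrelated, hence independent. Each has variance $\tau^2/n$, where $\tau^2=(J+2)s^2$.
2. Put $\gamma=L^2r\delta/p$ and $\omega=\min\{1,(\gamma/\tau)^{2/3}\}$. Run Track$(\varepsilon_k,\omega)$, keeping only the levels $k\ge1$ with $\varepsilon_k\ge\tau\sqrt\omega$.
3. Replace Step 4 by $W\leftarrow W'$, and restart level $k$ after every $\lceil\varepsilon_k/\delta\rceil$ frames.

### 4.2 Guarantee and lower bound

Let $\mathcal M_\mu(\sigma,\delta)$ be the class of streams that admit a path on $\{1,\dots,d\}$ with modeling error at most $\sigma$ and with $\operatorname{dist}(P_t,P_{t+1})\le\delta$ for all $t$.

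**Theorem 4.1 (Upper bound).** *Under Assumption 3.1, for every stream in $\mathcal M_\mu(\sigma,\delta)$, the modified algorithm satisfies*
$$\frac1d\sum_{t=1}^d\mathbb E\|\hat x_t-x_t\|\le C\min\Big\{1,\ \sigma+Ls\sqrt{\frac r{np}}+L\Big(\frac{s^2r\delta}p\Big)^{1/3}+L^2\frac{r\delta}p\Big\}.$$

**Theorem 4.2 (Lower bound).** *Let $r\le n/2$, $p\le1/2$ and $\delta\ge1/d$. For every estimator, including one that uses the observations of all $d$ frames, some stream in $\mathcal M_4(\sigma,\delta)$ has*
$$\frac1d\sum_{t=1}^d\mathbb E\|\hat x_t-x_t\|\ge c\min\Big\{1,\ \sigma+s\sqrt{\frac r{np}}+\Big(\frac{s^2r\delta}p\Big)^{1/3}+\frac{r\delta}p\Big\}.$$

Theorem 4.2 is proved in Appendix B.

**Discussion.** The two bounds differ by a factor of at most $CL^2$. The second term is the cost of estimating a frame whose subspace is known. The third is the cube-root law of [8], here for imputation, with missing entries and arbitrary coefficients.

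The fourth term persists without noise and sets the speed limit. When $\sigma=s=0$, the error is small for $\delta\ll p/(rL^2)$. For $\delta\ge p/r$, every estimator has worst-case error bounded below by a constant.

### 4.3 Proof of Theorem 4.1

Fix a retained level $\varepsilon$ and a block of frames between restarts, starting at time $t_0$. The potential starts at $V\le2B$. Since $V\ge B$, Lemma 3.4 shows that each move of the path multiplies $V$ by at most $(1+\delta/\varepsilon)^2$.

Weight frame $t$ by $(1+\delta/\varepsilon)^{-2(t-t_0)}$. Within the block these weights lie in $[\exp(-2),1]$, and the weighted potentials telescope. The events $\mathcal E_t^c$ contribute at most $d\cdot C(nd)^3(nd)^{-10}\le C$ in total. Lemma 3.5(a) therefore gives
$$\sum_{t\in\text{block}}\mathbb E[\lambda_t\mathbf 1_{\mathcal E_t}]\le C\sum_{t\in\text{block}}\frac{\|v_t\|^2+\zeta^2}{\varepsilon^2}+\frac{CB}{\rho\omega}.$$
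There are at most $1+d\delta/\varepsilon\le2d\delta/\varepsilon$ blocks. By Lemma 3.5(b), the expected fraction of mistakes is at most
$$C\frac{\sigma^2+\zeta^2}{\varepsilon^2}+C\frac{rL\delta}{p\omega\varepsilon}.$$
The finest available level, possibly level $0$, has accuracy at most $1/d+2\tau\sqrt\omega$. Also $1/d\le\gamma$. Lemma 3.7 bounds the mean error by
$$C\big(\sigma+\tau\sqrt{rL/(np)}+\tau\sqrt\omega+\gamma/\omega\big).$$
Our choice of $\omega$ gives $\tau\sqrt\omega+\gamma/\omega\le\gamma+2(\tau^2\gamma)^{1/3}$, and $\tau^2\le CLs^2$. Finally, the error never exceeds $4$, by (5) with $k=0$. ∎

## 5 Conclusions and Future Work

We showed that a moving subspace can be tracked from few randomly placed entries with no model for the data, at an error that is optimal up to logarithmic factors. Three questions remain open. (i) Can the same guarantee be achieved with $\tilde O(nr)$ memory and a closed-form update? (ii) Does it survive a constant fraction of randomly placed gross outliers? (iii) Is there a federated version in which the server receives only noisy sums?

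## Appendix A: Proof of the Key Lemmas

### A.1 Proof of Lemma 3.4

Let $\Lambda=\log(n/\varepsilon^2)\ge1$, so that $B=4r\Lambda$ and $\|\log W\|\le\Lambda$ on $\mathcal K$.

The matrices $U$ and $\beta I$ commute and differ in $r$ eigenvalues. Each of these contributes at most $\Lambda$ to $D_1$ and at most $\Lambda$ to $D_2$. Hence $V(P,\beta I)\le2B$.

Put $G=\Psi(W)^{-1}-I$, so that $0\preceq G\preceq\varepsilon^{-2}I$. Then $V(P,W)=X+F$, where
$$X=\|G^{1/2}\Psi(U)^{1/2}\|_F^2,$$
$$F=B+D_1(U\|W)-(1-\varepsilon^2)\operatorname{tr}U-\log\det\Psi(U)+\log\det\Psi(W).$$
By convexity, $-\log(1-(1-\varepsilon^2)w)\le w\log(1/\varepsilon^2)$ for $w\in[0,1]$. Thus $\log\det\Psi(W)\ge-2r\Lambda$. Also $\operatorname{tr}U\le2r$ and $\log\det\Psi(U)\le0$. It follows that $F\ge0$. The bounds $X\le n/\varepsilon^2$ and $F\le Cn\Lambda$ give $V\le C(nd)^3$.

Now replace $P$ by $P'$, at distance $\delta$. The matrix $\Pi-\Pi'$ has rank at most $2r$ and norm $\delta$. We have $\Psi(U)^{1/2}=c_0(I-\Pi)+\varepsilon\Pi$, where $c_0\in[\varepsilon,1]$ does not depend on $P$. So $\sqrt X$ changes by at most $\alpha=\sqrt{2r}\,\delta/\varepsilon$.

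In $F$, only the term $-\langle U,\log W\rangle$ changes, and it changes by at most $2r\Lambda\delta=B\delta/2$. Using $X\le V$ and $B\le V$, where $V=V(P,W)$, we get
$$V(P',W)\le(\sqrt V+\alpha)^2+B\delta/2\le\big(\sqrt V+\alpha+\sqrt B\,\delta/4\big)^2.$$
Finally, $\alpha+\sqrt B\,\delta/4\le\sqrt B\,\delta/\varepsilon$. ∎

### A.2 Three inequalities for the divergence

**Lemma A.1.** *Let $W,W'\in\mathcal K$, $H=W'-W$, $\Delta=D(W'\|W)$, $\Psi=\Psi(W)$ and $\Psi'=\Psi(W')$. Then*
$$z^\top W'z\le\Delta+2z^\top Wz\quad\text{if }\|z\|\le1,\tag{6}$$
*and, for every $z$,*
$$\|Hz\|^2\le8\Delta\,z^\top\Psi z,\tag{7}$$
$$z^\top\Psi'z\ge(\tfrac12-\Delta)\,z^\top\Psi z.\tag{8}$$

*Proof.* Expand the inequality $D_1(W'\|\exp(\log W+zz^\top))\ge0$ and apply Golden–Thompson. This gives
$$z^\top W'z\le D_1(W'\|W)+\operatorname{tr}\big(W(\exp(zz^\top)-I)\big).$$
For $\|z\|\le1$ we have $\exp(zz^\top)-I\preceq2zz^\top$, which proves (6).

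Let $M=\Psi^{-1/2}\Psi'\Psi^{-1/2}$. Since $m-1-\log m\ge(\sqrt m-1)^2$ for $m>0$, we have $\|M^{1/2}-I\|^2\le D_2(W'\|W)\le\Delta$. Write
$$\Psi'-\Psi=\Psi^{1/2}(M^{1/2}+I)\cdot(M^{1/2}-I)\Psi^{1/2}.$$
The first factor has norm at most $2$, because $\|\Psi^{1/2}M^{1/2}\|^2=\|\Psi'\|\le1$. Thus $\|(\Psi'-\Psi)z\|^2\le4\Delta\,z^\top\Psi z$. Since $\Psi-\Psi'=(1-\varepsilon^2)H$ and $\varepsilon\le1/2$, (7) follows.

For (8), put $w=\Psi^{1/2}z$. Then $z^\top\Psi'z=\|M^{1/2}w\|^2\ge\frac12\|w\|^2-\|(M^{1/2}-I)w\|^2$. ∎

### A.3 Proof of Lemma 3.5

Let $N=\lceil100L/\rho\rceil$ and $\rho'=\rho/J$. By Assumption 3.1, both $\nu N$ and $\nu L/\rho'$ may be taken smaller than any fixed absolute constant. In particular, $1/\rho\le N\le n$.

**The fit.** Put $b=(I-W)x$. For one set $\mathcal S_j$, let $Z$ be diagonal with entries $\mathbf 1\{i\in\mathcal S_j\}/\rho'-1$, and let $A=I+W^{1/2}ZW^{1/2}$. The normal equations are $Ac_j=W^{1/2}(I+Z)(x+g)$. When $A$ is invertible, they give
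$$z_j-Wx=W^{1/2}A^{-1}W^{1/2}q,\qquad q=Zb+(I+Z)g.$$
The matrix $A-I$ is a sum of independent centered matrices of norm at most $\nu/\rho'$, with variance parameter at most $\nu/\rho'$. By matrix Bernstein, $A\succeq I/2$ with probability at least $0.95$.

The coordinates of $q$ are independent and centered, with variances at most $(b_i^2+\tau^2/n)/\rho'$. Hence
$$\mathbb E\|W^{1/2}q\|^2\le(\nu\|b\|^2+2r\tau^2/n)/\rho'=:Q.$$
By Markov's inequality, $\|z_j-Wx\|^2\le80Q$ with probability at least $0.9$. By Hoeffding's inequality, more than half of the $z_j$ satisfy this bound, except with probability $\exp(-0.32J)$. Call this event $\mathcal E_1$.

On $\mathcal E_1$, the ball selected in Step 1 has radius at most $2\sqrt{80Q}$ and contains one of these $z_j$. So $\|\hat x-Wx\|^2\le720Q\le\|b\|^2+C\zeta^2$, and therefore
$$\|b\|^2\ge\|e\|^2/4-C\zeta^2.\tag{9}$$

**The step size.** A sample cannot reliably estimate $\|e\|$, because $e$ may be concentrated on a few entries. It does control a clipped version of $e$.

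Condition on Step 1. Let $T$ index the $N$ entries of $e$ of largest magnitude, and let $e_*$ be the smallest of these magnitudes. Put $m=\sum_i\min\{e_i^2,e_*^2\}$. Then $m\ge Ne_*^2$ and $m\ge\|e_{T^c}\|^2$.

For a fresh set $\mathcal S$ of rate $\rho$, with its noise $g$,
$$\frac{\rho m}2\le\sum_{i\in\mathcal S}\min\{e_i^2,e_*^2\}\le2\rho m,\qquad\|g_{\mathcal S}\|^2\le2\rho\tau^2,\tag{10}$$
except with probability $3\exp(-12.5L)$. The first part is the Chernoff bound, since $\rho m/e_*^2\ge100L$; it is trivial if $e_*=0$. The second follows from Markov's inequality and $\mathbb E\exp(n\|g_{\mathcal S}\|^2/(4\tau^2))\le\exp((\sqrt2-1)\rho n)$; it is trivial if $\tau=0$.

Let $\mathcal E$ be the event that $\mathcal E_1$ holds and that (10) holds for $\mathcal S_{\rm step}$. Then $\Pr(\mathcal E^c)\le(nd)^{-10}$. On $\mathcal E$ we have $m\le4\|(e+g)_{\mathcal S_{\rm step}}\|^2/\rho+8\tau^2$, and so
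$$\omega(m+\tau^2)\le9h.\tag{11}$$

**Proof of (b).** Given Step 1, with probability at least $1/2$, the set $\mathcal S_{\rm step}$ satisfies both (10) and the Markov bound $\|(e+g)_{\mathcal S_{\rm step}}\|^2/\rho\le4(\|e\|^2+\tau^2)$. In that case
$$h\le13\varepsilon^2+4(\|e\|^2+u_+).$$
A mistake is determined by Step 1 and has $\|e\|^2+u_+\ge\varepsilon^2$. It then gives $\lambda\ge1/17$, which proves (b).

**Proof of (a).** Condition on Steps 1–2 and assume $\mathcal E$. Use the notation of Lemma A.1, and write $\mathcal S=\mathcal S_{\rm upd}$. Then $\tilde x=x+\xi$, where
$$\xi=(e_{\mathcal S}/\rho-e)+g_{\mathcal S}/\rho.$$
Split $\xi=\xi^{\rm big}+\xi^{\rm sm}$, with $\xi^{\rm big}=(e_{\mathcal S}/\rho-e)_T$. Both $\xi$ and $\xi^{\rm sm}$ have independent centered coordinates, with variances at most $(e_i^2+\tau^2/n)/\rho$.

Optimality of $W'$ and the three-point identity for Bregman divergences give
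$$V(P,W')-V(P,W)\le\theta\,\tilde x^\top(W'-U)\tilde x-\Delta.$$
We expand the quadratic form using $x^\top(I-U)x\le\|v\|^2$, $\ U\succeq0$, and
$$W'x=W\hat x+H\hat x+W'e,\qquad2\xi^\top W'e\le10^{-3}\|e\|^2+10^3\,\xi^\top W'\xi.$$
The term $2\xi^\top(W\hat x-Ux)$ has mean zero. So the expected change of $V$ is at most
$$\theta\|v\|^2+10^{-3}\theta\|e\|^2+\mathbb E\Big[\underbrace{2\theta\,\xi^\top H\hat x}_{\rm(I)}+\underbrace{1001\,\theta\,\xi^\top W'\xi}_{\rm(II)}-\underbrace{\theta\,x^\top(I-W')x}_{\rm(III)}-\Delta\Big].\tag{12}$$
Each of the three terms will use up $\Delta/4$.

*Term (I).* By (7), ${\rm(I)}\le\Delta/4+32\theta^2u\|\xi\|^2$. Since $\theta u\le\eta\rho\omega$,
$$\mathbb E{\rm(I)}\le\mathbb E\Delta/4+32\eta\theta(\|e\|^2+\zeta^2).\tag{13}$$

*Term (II).* We use
$$\xi^\top W'\xi\le2(\xi^{\rm big})^\top W'\xi^{\rm big}+2(\xi^{\rm sm})^\top W'\xi^{\rm sm}.$$
The first part is controlled by incoherence. Every matrix in $\mathcal K$ has entries of magnitude at most $\nu$, so
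$$\mathbb E(\xi^{\rm big})^\top W'\xi^{\rm big}\le\nu\,\mathbb E\|\xi^{\rm big}\|_1^2\le\nu\big(4\|e_T\|_1^2+\|e\|^2/\rho\big)\le5\nu N\|e\|^2.$$

The second part is controlled by $D_1$. If (10) holds for $\mathcal S$, then $\|\xi^{\rm sm}\|^2\le6(m+\tau^2)/\rho$. By (11), $\theta\|\xi^{\rm sm}\|^2\le54\eta$. We may therefore apply (6) to $z=\sqrt{8008\,\theta}\,\xi^{\rm sm}$, which gives
$$2002\,\theta(\xi^{\rm sm})^\top W'\xi^{\rm sm}\le\Delta/4+4004\,\theta(\xi^{\rm sm})^\top W\xi^{\rm sm}.$$
The matrix $W$ on the right is fixed. Hence
$$\mathbb E(\xi^{\rm sm})^\top W\xi^{\rm sm}\le(\nu\|e\|^2+2r\tau^2/n)/\rho\le\nu N\|e\|^2+C\zeta^2.$$
If (10) fails for $\mathcal S$, we use $(\xi^{\rm sm})^\top W'\xi^{\rm sm}\le2(\|e\|^2+\|g\|^2)/\rho^2$. By Cauchy–Schwarz, this event contributes at most $Cn^{-3}(\|e\|^2+\tau^2)\le C(\nu\|e\|^2+\zeta^2)$ to the expectation. Altogether,
$$\mathbb E{\rm(II)}\le\mathbb E\Delta/4+C\theta(\nu N\|e\|^2+\zeta^2).\tag{14}$$

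*Term (III).* We give two lower bounds. For the first, write $x=\hat x+e_{T^c}+e_T$. Every $X\in\mathcal K$ satisfies $\|Xe_T\|^2\le e_T^\top Xe_T\le\nu N\|e\|^2$. Together with (7), this gives
$$\|Hx\|^2\le24(u+m)\Delta+12\nu N\|e\|^2.$$
Also, $x^\top(I-W')x\ge\|(I-W')x\|^2\ge\|b\|^2/2-\|Hx\|^2$. By (9) and the smallness of $\nu N$,
$$x^\top(I-W')x\ge\|e\|^2/10-C\zeta^2-24(u+m)\Delta.\tag{15}$$

For the second bound, $\|x\|\le1$ and (8) give
$$x^\top(I-W')x\ge x^\top\Psi'x-\varepsilon^2\ge\tfrac12\hat x^\top\Psi'\hat x-\|e\|^2-\varepsilon^2\ge\frac u4-\frac{u\Delta}2-\|e\|^2-\varepsilon^2.$$
The left side is also nonnegative. So, whether or not $u>8\varepsilon^2$,
$$x^\top(I-W')x\ge u_+/8-\|e\|^2-u\Delta/2.\tag{16}$$

Average (15) and (16) with weights $20/21$ and $1/21$. By (11), $24\theta(u+m)\le240\eta\le1/4$. Therefore
$${\rm(III)}\ge\theta(\|e\|^2+u_+)/168-C\theta\zeta^2-\Delta/4.\tag{17}$$

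Substitute (13), (14) and (17) into (12). The total coefficient of $\mathbb E\Delta$ is negative. For small enough $\nu N$, we have $10^{-3}+32\eta+C\nu N\le1/168-1/400$. The expected change of $V$ is thus at most
$$\theta\big(\|v\|^2+C\zeta^2-(\|e\|^2+u_+)/400\big).$$
Since $\theta=\eta\rho\omega/h$ and $h\ge\varepsilon^2$, this proves (a). ∎

## Appendix B: Proof of Theorem 4.2

We use Assouad's method [24].

**Hiding signs.** Build a stream from independent uniform signs. Each entry is either fixed, or equal to one sign times a fixed amplitude of at most $b\sqrt{3/n}$. Suppose that each sign occurs in at most $w_0$ entries, where
$$p\,w_0\min\{1,b^2/s^2\}\le2.\tag{18}$$
The minimum is read as $1$ when $s=0$.

Fix all signs but one. The two resulting laws of the observations have Hellinger affinity at least
$$\big(1-p\min\{1,3b^2/(2s^2)\}\big)^{w_0}\ge\exp(-6),$$
where we used $p\le1/2$. Hence every guess of that sign is wrong with probability at least $c_1=\exp(-12)/4$.

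Suppose that frame $t$ has $m$ signed entries, each of amplitude $\phi/\sqrt m$. Let $F_t$ be the fraction of them on which $\hat x_t$ does not have the correct sign. Then
$$\mathbb EF_t\ge c_1,\qquad\|\hat x_t-x_t\|\ge\phi F_t.\tag{19}$$
It suffices to obtain each term of the theorem separately.

**Modeling error.** Let $b=\min\{1,\sigma\}$. Give every entry its own sign, with amplitude $b/\sqrt n$. Every frame is within $\sigma$ of any fixed subspace, and (18) holds with $w_0=1$. The mean error is at least $c_1b$.

**Noise in a known subspace.** Let $b=\min\{1,s\sqrt{r/(np)}\}$. Take $r$ disjoint groups of $w_0=\lfloor n/r\rfloor$ coordinates. In each frame, give each group a fresh sign, with amplitude $b/\sqrt{rw_0}$. All frames lie in one $2$-incoherent subspace, and (18) holds. The mean error is again at least $c_1b$.

**Motion.** Put $m=\lfloor n/2\rfloor$. Let $Q$ be an $(n-m)\times r$ matrix whose columns are normalized indicators of disjoint groups of size $\lfloor(n-m)/r\rfloor$. Let $S$ be an $m\times r$ matrix with independent uniform entries $\pm1/\sqrt m$. Since $\mathbb E\|S\|\le C$, we may fix an absolute constant $C_0\ge1$ with $\Pr(\|S\|>C_0)\le c_1/2$. Set
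$$\gamma_0=\frac{r\delta}p,\qquad\bar b=\min\big\{1,\max\{\gamma_0,(s^2\gamma_0)^{1/3}\}\big\},\qquad b=\frac{\bar b}{2C_0},\qquad w=\Big\lceil\frac{\bar b}\delta\Big\rceil\le d.$$

Divide time into blocks of $w$ frames, and draw a fresh $S$ for each block. At position $\ell\in\{1,\dots,w\}$ of a block, put
$$\phi_t=b\,\frac{\min\{\ell,w+1-\ell\}}w,\qquad M_t=\begin{bmatrix}Q\\ \phi_tS\end{bmatrix}.$$
On a final incomplete block, put $\phi_t=0$. Let $x_t$ be half of column $1+(t\bmod r)$ of $M_t$, and let $P_t$ be a basis for the range of $M_t$.

We have $\|x_t\|\le1$ and $M_t^\top M_t\succeq I$. Every row of $M_t$ has squared norm at most $4r/n$. It follows that $P_t$ is $4$-incoherent and that $\operatorname{dist}(P_t,P_{t+1})\le\|M_t-M_{t+1}\|$.

Each sign occurs in at most $w_0=\lceil w/r\rceil\le1+\bar b/(r\delta)$ entries. Thus
$$p\,w_0\min\{1,b^2/s^2\}\le p+(\bar b/\gamma_0)\min\{1,\bar b^2/s^2\}\le2,$$
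and (19) holds with $\phi=\phi_t/2$.

To enforce the speed bound, replace $S$ by zero in every block where $\|S\|>C_0$. Then $\|M_t-M_{t+1}\|\le2C_0b/w\le\delta$ for all $t$, so the stream lies in $\mathcal M_4(0,\delta)$.

For a given block, the other blocks are independent of its signs, and can be treated as internal randomness of the estimator. The block itself is altered with probability at most $c_1/2$. Since $F_t\le1$, we still have $\mathbb E\|\hat x_t-x_t\|\ge c_1\phi_t/4$.

Complete blocks cover at least half of the stream, and $\phi_t$ averages at least $b/4$ on each. The mean error is therefore at least $c\bar b$, which gives the last two terms. ∎

## Appendix C: Preliminaries

We used the following standard results.

1. **Chernoff.** If $X$ is a sum of independent $[0,1]$-valued variables, then $\Pr(X\notin[\mathbb EX/2,\,2\mathbb EX])\le2\exp(-\mathbb EX/8)$.
2. **Matrix Bernstein [25].** Let $X_i$ be independent centered symmetric $n\times n$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then $\Pr(\|\sum_iX_i\|\ge t)\le2n\exp(-t^2/(2v+2Rt/3))$.
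3. **Golden–Thompson.** For symmetric $X,Y$, we have $\operatorname{tr}\exp(X+Y)\le\operatorname{tr}(\exp X\exp Y)$.
4. **Le Cam [24].** If two laws have Hellinger affinity $A$, every test between them has average error probability at least $A^2/4$.
5. **Sign matrices [26].** An $m\times r$ matrix of independent uniform signs has expected operator norm at most $C(\sqrt m+\sqrt r)$.
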